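# A scaling algorithm for the minimum cost network flow problem with a nearly linear number of comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that solves the minimum cost network flow problem on a connected network with $m$ arcs and arbitrary real costs, capacities and supplies using $O(m\log^{14}m)$ comparisons. A comparison returns the sign of a linear form in the data; the arithmetic needed to evaluate the form is not counted. All other work depends only on the graph and the outcomes of the comparisons, and takes time polynomial in $m$. Since $\Omega(m)$ comparisons are necessary in the worst case, this determines the linear decision tree complexity of the problem up to a polylogarithmic factor. The best published bounds are at least quadratic in $m$ for networks without multiple arcs. We do not obtain a nearly linear running time.

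*Keywords:* Minimum cost network flow problem; Scaling algorithm; Strongly polynomial algorithm; Linear decision tree

## 1. Introduction

This paper gives an algorithm for the *minimum cost network flow* problem with real data that asks only a nearly linear number of questions about those data. Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs. We take $G$ to be loopless and connected as an undirected graph; multiple arcs are allowed. Arc $e$ has a real cost $c(e)$ and a capacity $u(e)$, which is a nonnegative real or infinite. Node $v$ has a real supply $b(v)$, and the supplies sum to zero. Let $A$ be the incidence matrix of $G$, in which the column of arc $(v,w)$ has $+1$ in row $v$ and $-1$ in row $w$. The problem is

$$\text{Minimize}\quad c\cdot x\qquad\text{subject to}\quad Ax=b,\quad 0\leqslant x\leqslant u.$$

A *basis* is a spanning tree together with a choice of lower or finite upper bound for every other arc. It is *optimal* if it is primal and dual feasible. An optimal basis expresses an optimal flow and optimal node potentials as signed sums of the data. Our algorithm is given $G$ and the set of uncapacitated arcs. It learns about $c$, $u$ and $b$ only through *comparisons*, each of which returns the sign of a linear form. The worst case number of comparisons is thus the depth of a linear decision tree.

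Scaling was introduced by Edmonds and Karp [9]. For real costs and integral capacities and supplies of total size $B$, Goldfarb and Jin [13] obtained the bound $O(m(m+n\log n)\log(B/(m+n)))$. They compute each scaling factor from the current excesses, so that no phase is idle. Tardos [18] first removed the dependence on the size of the numbers. The strongly polynomial algorithms of Galil and Tardos [12] and Orlin [17] use $O(n^2\log n)$ and $O(m\log n)$ shortest path computations, respectively. For integral data there are now almost linear and nearly linear time algorithms [7,19], but their bounds grow with the number of digits and do not apply to real data.

Operations on the real data have been counted separately from other work by Fredman [10] for shortest paths, and by Cheriyan et al. [8] for maximum flows. Kane et al. [14] showed that the signs of any $H$ linear forms with coefficients $0,\pm1$ in $m$ variables can be found with $m\log H$ comparisons, up to logarithmic factors. For minimum cost flows this gives a bound of order $m^2$, again up to logarithmic factors, as does Orlin's algorithm. We know of no subquadratic bound in the literature for networks without multiple arcs.

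Our algorithm makes $O(m\log^{14}m)$ comparisons, and its other work is polynomial in $m$. Up to logarithmic factors, the whole problem therefore needs no more comparisons than finding the cheapest arc. The result covers the maximum flow, assignment and transportation problems with real data. It also shows that no linear or algebraic decision tree argument can rule out a strongly polynomial algorithm with running time $m(\log m)^{O(1)}$.

As in [13], the scaling factors are read off from the data as the algorithm proceeds. Here, however, costs and supplies are scaled together, and many factors are in use at once. Each arc carries an upper bound on its optimal flow and another on its optimal reduced cost. We show that one of these bounds can be lowered as soon as certain cycle costs and cut supplies are known to a few leading digits. Most of these quantities are inferred from a small number that are actually measured. The measured cycles and cuts come from families that use each arc only a few times, so that few of them meet an arc whose optimal flow or reduced cost lies in a given range. This lets us charge the measurements to the arcs.

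Several ingredients are borrowed. Cycle bases of low congestion appear in Freedman and Hastings [11]. Our incremental version uses the greedy spanner argument [3], exponential arc lengths [4], and a girth bound of the kind proved in [5]. The pigeonhole step in Lemma 6 follows [14], and we use the online coloring theorem of [6]. Lemma 3 is a proximity argument in the tradition of [18], and the paired bounds resemble the max central path of [2].

The algorithm is not meant for practical computation, and we have not tried to minimize the exponent 14.

## 2. Preliminaries

It suffices to treat problems of the following kind. Cycles may traverse arcs in either direction, and a backward arc contributes minus its cost.

**Assumption 1.** All arcs are uncapacitated and an optimal solution exists. No cycle has zero cost, and no nonempty proper subset of $V$ has zero total supply.

To remove a finite capacity $u$ from arc $(v,w)$, replace the arc by a node $z$ with supply $-u$, an arc $(v,z)$ with the original cost and an arc $(w,z)$ with cost zero, and add $u$ to $b(w)$ (see [1]). This at most doubles $m$. The new data are linear forms in the old, and optimal trees of the new problem correspond to optimal bases of the old one.

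To remove zero values, let $\pi=(\delta,\delta^2,\ldots,\delta^m)$ and replace $(c,b)$ by $(c+\pi,b+A\pi)$. For all small $\delta>0$ the new problem satisfies Assumption 1. The algorithm draws its linear forms from a finite set. For small $\delta$, each of them has the same sign as on the unperturbed data or, if that sign is zero, a sign determined by its coefficients. So one comparison simulates each perturbed comparison. The tree found is optimal for all small $\delta$, and by continuity for $\delta=0$.

Finally, if an optimal solution is not known to exist, we run the algorithm anyway and test its output with $m$ more comparisons. If the test fails, a step cannot be carried out, or the bounds proved below are exceeded, then there is no optimal solution.

We identify a *cycle* with its signed incidence vector $f\in\{0,\pm1\}^E$; its *value* is $\operatorname{val}(f)=c\cdot f$. A *cut* is a vector $f=A^{T}\mathbf 1_S$ with $\emptyset\ne S\ne V$; its value is $\operatorname{val}(f)=\sum_{v\in S}b(v)$. An arc $e$ is *forward* in $f$ if $f(e)=1$ and *backward* if $f(e)=-1$. Every cycle is orthogonal to every cut.

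We use two standard facts. First, a vector in the kernel of $A$ is a positive combination of at most $m$ cycles whose signs agree with its own. The same holds with cuts for a vector in the image of $A^T$. Second, Minty's lemma [15] states the following. If the arcs are painted green, red and black, and $e$ is black, then $e$ is forward either in a cycle with no red arc and no backward black arc, or in a cut with no green arc and no backward black arc. A graph search finds one of the two.

Call $c$ *admissible* if $c+A^Tp\geqslant0$ for some $p$, and $b$ *admissible* if $Ax=b$ for some $x\geqslant0$. When both are admissible there is an *optimal pair* $(x,s)$, that is,

$$Ax=b,\qquad s=c+A^Tp\ \text{ for some }p,\qquad x,s\geqslant0,\qquad x\cdot s=0.$$

Under Assumption 1 the arcs with $x(e)>0$ connect $V$, and those with $s(e)=0$ contain no cycle. These two sets are therefore the same spanning tree, and this tree is optimal.

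The algorithm has two symmetric *sides*. On the *cost side*, the *test vectors* are the cycles and $y$ denotes $s$. On the *supply side*, the test vectors are the cuts and $y$ denotes $x$. On either side,

$$\operatorname{val}(f)=y\cdot f. \tag{1}$$

Logarithms are to base 2. We assume that $m$ exceeds a suitable constant, since smaller problems can be solved by testing all trees. Put

$$d=\lceil\log 2m\rceil,\qquad \gamma=8d^2(d+1)+1,\qquad \kappa=m^{d+2}.$$

The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 1.** *For each side there is a polynomial time procedure that receives distinct arcs one at a time, in any order, and adds test vectors to a family $\mathcal F$, never removing any. At all times:*

(a) *the members of $\mathcal F$ use only received arcs, and each arc is used by at most $\gamma$ members;*

(b) *every test vector that uses only received arcs is an integer combination of members of $\mathcal F$ of weight at most $\kappa$.*

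**Proof.** For cuts, delete each received arc from $G$. When a connected component splits, add the cut of the part with fewer nodes, breaking ties arbitrarily. A node lies in at most $\log n$ of the chosen parts, so an arc lies in at most $2d$ of the cuts. By induction, the indicator of each component is a signed sum of at most $n$ indicators of chosen parts and $V$. A cut that uses only received arcs is the cut of a union of components, and $A^T\mathbf 1_V=0$. Hence (b) holds with weight $n^2\leqslant\kappa$.

For cycles we need a girth bound: a graph on at most $n$ nodes, with positive lengths of total $\Phi$ and cycle space of dimension $q\geqslant1$, has a cycle of length at most $2d\Phi/q$. To see this, put $\rho=\Phi/q$ and take a minimal nonempty subgraph whose length is at most $\rho$ times the dimension of its cycle space. It has no node of degree one. Suppress its nodes of degree two, turning any component that is a cycle into a loop. Each resulting edge has length at most $\rho$, since deleting a longer one would contradict minimality. The resulting graph has a loop or has minimum degree at least three. It therefore has a cycle of at most $2\log n\leqslant2d$ edges, which proves the bound.

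Now give every arc length 1, and let $\eta=1/(8d(d+1))$. A received arc $e$ that closes no cycle with earlier arcs gets *rank* $\infty$. Otherwise its rank is the largest integer $t\geqslant0$ such that its ends are not joined by a path of length less than $2^t$ made of earlier arcs of rank at least $t$. By maximality, they are joined by a path of length less than $2^{t+1}$ made of earlier arcs of rank greater than $t$. Add the cycle formed by $e$ and this path to $\mathcal F$, and multiply the lengths on the path by $1+\eta$.

We show by induction that the total length never exceeds $2m$. Suppose this holds when an arc arrives. The arcs of rank $\infty$ form a maximal forest of the received arcs, so all finite ranks are at most $d$. Let $q_t$ be the number of arcs of rank $t$, counting the new arc. The arcs of ranks $t$ and $\infty$ form a graph whose cycle space has dimension $q_t$. In any cycle of this graph the last arc received has rank $t$, so the cycle has length at least $2^t$. The girth bound gives $q_t\leqslant4md/2^t$. The total increase in length, including the new update, is then at most

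$$\sum_{t=0}^{d}q_t\,\eta\,2^{t+1}\leqslant 8md(d+1)\eta=m.$$

This completes the induction. An arc thus lies on at most $d/\log(1+\eta)\leqslant d/\eta$ of the paths, which proves (a).

For (b), start from the given cycle. For $t=0,\ldots,d$, cancel its entries on the arcs of rank $t$ by subtracting integer multiples of their cycles. Apart from those entries, a stage changes only arcs of higher rank, and it multiplies the $\ell_1$-norm by at most $m$. What remains at the end is a circulation on a forest, hence zero. The total weight used is at most $m+m^2+\cdots+m^{d+1}\leqslant\kappa$. □

We also need the following result on online conflict-free coloring.

**Lemma 2** (Chen et al. [6]). *Suppose that at most $N$ points are inserted one at a time into a linear order. A deterministic polynomial time algorithm gives each point a permanent color on insertion, using $O(\log^2N)$ colors, so that at all times every nonempty interval of the points present contains some color exactly once.*

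Let $\chi=O(\log^2m)$ be the number of colors for $N=m^3$.

## 3. The algorithm

The algorithm rests on the following lemma. If an arc has positive reduced cost for one input and positive flow for another, then a cycle or a cut of a restricted kind distinguishes the two inputs by a definite margin.

**Lemma 3.** *Let $(x^1,s^1)$, $(x^2,s^2)$ and $(x,s)$ be optimal pairs for $(c^1,b^1)$, $(c^2,b^2)$ and $(c^1,b^2)$, respectively. Suppose that $\sigma=s^1(e)/(2m)$ and $\xi=x^2(e)/(2m)$ are both positive for some arc $e$. Then at least one of the following holds.*

(i) *Some cycle has value at least $\sigma$ under $c^1$ and at most $0$ under $c^2$, and each of its arcs $a$ has $\max\{x^2(a),x(a)\}\geqslant\xi$.*

(ii) *Some cut has value at least $\xi$ under $b^2$ and at most $0$ under $b^1$, and each of its arcs $a$ has $\max\{s^1(a),s(a)\}\geqslant\sigma$.*

**Proof.** Suppose that $x(e)\leqslant x^2(e)/2$. Decomposing $x^2-x$ gives a cycle $f$ with $f(e)=1$ whose forward arcs have $x^2(a)\geqslant\xi$ and whose backward arcs have $x(a)\geqslant\xi$. By complementary slackness, $c^2\cdot f=s^2\cdot f\leqslant0$, and $c^1\cdot f=s\cdot f$ is the sum of $s(a)$ over the forward arcs. So (i) holds if some forward arc of $f$ has $s(a)\geqslant\sigma$.

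Similarly, suppose that $s(e)\leqslant s^1(e)/2$. Decomposing $s^1-s$ gives a cut $g$ with $g(e)=1$ whose forward arcs have $s^1(a)\geqslant\sigma$ and whose backward arcs have $s(a)\geqslant\sigma$. Its value under $b^1$ is $x^1\cdot g\leqslant0$. Its value under $b^2$ is the sum of $x(a)$ over the forward arcs. So (ii) holds if some forward arc of $g$ has $x(a)\geqslant\xi$.

If the first supposition fails, then $s(e)=0$ and $x(e)\geqslant\xi$, and (ii) holds with $a=e$. If the second fails, (i) holds in the same way. Otherwise both $f$ and $g$ exist. Since $f\cdot g=0$ and $f(e)g(e)=1$, some arc $a$ has $f(a)g(a)=-1$. If $a$ is forward in $f$ and backward in $g$, we get (i). In the opposite case we get (ii). □

Call an input $(c,b)$ *consistent* if $c$ and $b$ are admissible and agree with the outcomes of all comparisons made so far. It need not satisfy Assumption 1. Each comparison will involve only $c$ or only $b$. Hence, if $(c^1,b^1)$ and $(c^2,b^2)$ are consistent, so is $(c^1,b^2)$. Put

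$$r=4d+4,\qquad \Lambda_t=(m^3\kappa)^{t+1},\qquad \Lambda=\kappa\Lambda_{3d},\qquad \varepsilon=1/(4^{r+1}m\Lambda),$$

so that $\log(1/\varepsilon)=O(\log^3m)$. The following objects are kept separately for the two sides.

*Measurements.* To *measure* a test vector $f$, we first find the sign of its value. Its *magnitude* $\mu=|\operatorname{val}(f)|>0$ is then a known linear form. We insert the entries $2^{-i}\mu$, $0\leqslant i\leqslant2r$, into a sorted list by binary search. Whenever two entries become adjacent, we use bisection to place the ratio of the smaller to the larger in an interval of length $\varepsilon/m^3$. The algorithm makes no other comparisons.

Measurements are made in *rounds* of at most $\chi$ each. We analyze the execution up to the moment, if any, at which one side completes $m^2$ rounds; Lemma 6 shows that this moment never comes. Each list then has fewer than $m^3$ entries, and a measurement takes $O(\log^4m)$ comparisons. The order of the entries is the same for all consistent inputs. The ratio of an entry to any larger entry is a product of fewer than $m^3$ adjacent ratios in $(0,1]$, so it varies by at most $\varepsilon$ over the consistent inputs.

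*Scaling factors.* Initially the only scaling factor is $\infty$. After measuring a magnitude $\mu$, we do the following for $i=1,\ldots,r$: if no factor lies strictly between $4^{-i}\mu$ and $4^{1-i}\mu$, the entry $2\cdot4^{-i}\mu$ becomes a factor. Denote the current finite factors by $\Delta_1<\cdots<\Delta_k$. Put $\Delta_j=0$ for $j\leqslant0$ and $\Delta_j=\infty$ for $j>k$. In any inequality, the factors are evaluated at the input under discussion. By construction,

$$\Delta_{j+1}\geqslant2\Delta_j\quad\text{for all }j. \tag{2}$$

For each measured magnitude $\mu$, at least $r$ factors lie strictly between $4^{-r}\mu$ and $\mu$. Hence

$$\mu\leqslant\Delta_{i+r}\quad\text{implies}\quad i\geqslant1\ \text{ and }\ \mu\leqslant4^r\Delta_i. \tag{3}$$

*Bounds.* Each arc $e$ has a *bound*, which is zero or a scaling factor and is initially $\infty$. Its *level* $\lambda(e)\in\{0,\ldots,k+1\}$ is the current index of that bound. Bounds only decrease, and we maintain the invariant

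$$y(e)\leqslant\Delta_{\lambda(e)}\quad\text{for every optimal pair of every consistent input.} \tag{4}$$

Let $E(\Delta)$ be the set of arcs whose bound is at most $\Delta$. This set grows both with $\Delta$ and with time.

*Families.* When a factor $\Delta$ is created, it gets a color from Lemma 2 and its own instance of the procedure of Lemma 1. This instance starts as a copy of the current state of the instance belonging to the nearest smaller factor of the same color. It starts empty if there is no such factor. Thereafter it is fed the arcs of $E(\Delta)$ that it has not yet received. Its family is denoted by $\mathcal F(\Delta)$.

For $j\geqslant1$, let $\|f\|_j$ be the least weight of a real combination that expresses $f$ through measured vectors of magnitude at most $\Delta_{j+d}$. It is $\infty$ if there is no such combination. The factor $\Delta_j$ is *settled* if $\|f\|_j\leqslant\Lambda_{3d}$ for all $f\in\mathcal F(\Delta_j)$.

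When both sides are under discussion, $\Delta$ and $\lambda$ refer to the cost side and $\Delta'$ and $\lambda'$ to the supply side. An arc $e$ is *undecided* if $\lambda(e)\geqslant1$ and $\lambda'(e)\geqslant1$.

```
Algorithm
begin
  on each side, create the factor ∞ and set every bound to ∞;
  while there is an undecided arc do begin
    on each side, feed every factor Δ the arcs of E(Δ) not yet received;
    if some factor Δ_j, on either side, is not settled then
      begin {round on that side}
        for each color that occurs among the factors ≥ Δ_j do begin
          let Δ be the smallest factor ≥ Δ_j of that color;
          select an unmeasured f in F(Δ), if any, with largest ‖f‖_j;
        end;
        measure all selected vectors;
      end
    else
      begin {reduction}
        choose an undecided arc e with largest λ(e) + λ'(e);
        lower one bound of e by one level, as in Lemma 5;
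      end;
  end;
  output the arcs whose bound on the cost side is 0;
end.
```

**Lemma 4.** *Suppose that the families on one side are up to date and all its factors are settled. Let $\Delta_i$ be finite, let $j=i+r-d\geqslant1$, and let $f$ be a test vector with all its arcs in $E(\Delta_j)$. Let $0\leqslant\beta\leqslant m$. If $\operatorname{val}(f)\leqslant\beta\Delta_i$ for one consistent input, then $\operatorname{val}(f)\leqslant(\beta+1/(2m))\Delta_i$ for all consistent inputs.*

**Proof.** By Lemma 1(b), $\|f\|_j\leqslant\kappa\Lambda_{3d}=\Lambda$. Thus $f$ is a combination of weight at most $\Lambda$ of measured vectors of magnitude at most $\Delta_{i+r}$. At least one vector occurs, since $f\ne0$. By (3), $i\geqslant1$ and all these magnitudes are at most $4^r\Delta_i$.

So $\operatorname{val}(f)-\beta\Delta_i$ is a fixed combination of list entries, of weight at most $2\Lambda$. Let $\omega\leqslant4^r\Delta_i$ be the largest of these entries. The quotient $(\operatorname{val}(f)-\beta\Delta_i)/\omega$ is nonpositive for one consistent input, and hence at most $2\Lambda\varepsilon$ for all of them. Finally, $2\Lambda\varepsilon\omega\leqslant\Delta_i/(2m)$. □

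**Lemma 5.** *In a reduction, one of the two bounds of $e$ can be lowered by one level without violating (4). Such a bound can be identified in polynomial time with no comparisons.*

**Proof.** Put

$$i=\lambda(e)-d-2,\qquad i'=\lambda'(e)-d-2,\qquad j=i+r-d=\lambda(e)+2d+2.$$

Both $\Delta_i$ and $\Delta'_{i'}$ are finite. We first establish two claims.

*Claim 1. If the supply side bound of an arc $a$ exceeds $\Delta'_{i'}/(2m)$ for some consistent input, then $a\in E(\Delta_j)$. The same holds with the sides exchanged.*

Indeed, $\lambda'(a)\geqslant1$, and (2) gives $\lambda'(a)>i'-d=\lambda'(e)-2d-2$. Either $\lambda(a)=0$, or $a$ is undecided and the choice of $e$ gives $\lambda(a)\leqslant\lambda(e)+\lambda'(e)-\lambda'(a)<j$.

*Claim 2. No arc $a$ has $s^1(a)>\Delta_i$ in an optimal pair of one consistent input and $x^2(a)>\Delta'_{i'}$ in an optimal pair of the same or another consistent input.*

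Otherwise apply Lemma 3 to $a$. By symmetry we may suppose that case (i) holds. Both $(c^2,b^2)$ and $(c^1,b^2)$ are consistent, so (4) and Claim 1 place the cycle in $E(\Delta_j)$. Its value is at most $0$ under $c^2$ and exceeds $\Delta_i/(2m)$ under $c^1$. This contradicts Lemma 4 with $\beta=0$.

Now use linear programming to find a rational consistent input and an optimal pair $(\tilde x,\tilde s)$ for it. Evaluating the factors at this input, paint an arc $a$

- green if its cost side bound is at most $\Delta_i$, or $\tilde x(a)>\Delta'_{i'}$;
- red if it is not green, and either its supply side bound is at most $\Delta'_{i'}$ or $\tilde s(a)>\Delta_i$;
- black otherwise.

By (4) and Claim 2, in every optimal pair of every consistent input the green arcs have $s(a)\leqslant\Delta_i$ and the red arcs have $x(a)\leqslant\Delta'_{i'}$. So if $e$ is green we may lower its cost side bound, and if it is red we may lower its supply side bound.

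If $e$ is black, apply Minty's lemma. Suppose that it gives a cycle $f$. Each arc of $f$ is green or black, so its cost side bound is at most $\Delta_i$ or its supply side bound exceeds $\Delta'_{i'}$. In both cases the arc lies in $E(\Delta_j)$, in the second by Claim 1. Each arc of $f$ also has $\tilde s(a)\leqslant\Delta_i$. Thus $\operatorname{val}(f)\leqslant m\Delta_i$ for the rational input, and Lemma 4 gives $\operatorname{val}(f)\leqslant(m+1)\Delta_i$ for every consistent input. All backward arcs of $f$ are green. By (1) and (2), every optimal pair of every consistent input therefore satisfies

$$s(e)\leqslant\operatorname{val}(f)+m\Delta_i\leqslant(2m+1)\Delta_i\leqslant\Delta_{i+d+1}=\Delta_{\lambda(e)-1}.$$

So the cost side bound may be lowered. If Minty's lemma gives a cut, its arcs are red or black, and the same argument with the sides exchanged gives $x(e)\leqslant\Delta'_{\lambda'(e)-1}$. □

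**Lemma 6.** *There are $O(m\log^8m)$ rounds on each side.*

**Proof.** Fix one side, the actual input, and the vector $y$ from an optimal pair of this input. Sort all factors created on this side in the period under analysis, and build a balanced binary tree with these factors as its leaves. Its depth is at most $3d$. Identify each node with the interval $W$ of factors below it, and call $W$ a *window*. Let

$$D(W)=\{e\in E:\ \min W<y(e)\leqslant\max W\}.$$

These sets are disjoint for the windows at any one depth, so

$$\sum_W|D(W)|\leqslant(3d+1)m. \tag{5}$$

A test vector is *dirty* for $W$ if it uses an arc of $D(W)$, and *clean* for $W$ otherwise. Suppose that $f$ is clean for $W$ and belongs to the family of a factor in $W$. By (4), all its arcs have $y(e)\leqslant\min W$, so its magnitude is at most $m\min W$. By (2), once such an $f$ has been measured,

$$\|f\|_j\leqslant1\quad\text{whenever }\Delta_j\in W. \tag{6}$$

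At any time, call the largest existing factor of a given color in $W$ the *leader* of that color in $W$. When a new factor replaces a leader, the old leader is the nearest smaller factor of its color, so the new one copies its state. The families of the successive leaders thus form a single run of the procedure of Lemma 1. In particular, each of these families contains the earlier ones, and together they contain at most $\gamma|D(W)|$ vectors that are dirty for $W$.

Consider a round started by an unsettled factor $\Delta_j$. For each window $W$ containing $\Delta_j$, look at the existing factors from $\Delta_j$ up to $\max W$. By Lemma 2, some color occurs exactly once among them. Let $\Delta(W)$ be the smallest of these factors whose color occurs exactly once. It is the leader of its color in $W$. It is also the smallest factor of its color that is at least $\Delta_j$, so the round selects from its family.

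If $P$ is the parent of $W$, then $\Delta(W)\leqslant\Delta(P)$. For either $\Delta(P)$ lies above $W$, or it lies in $W$ and is a candidate for $\Delta(W)$.

Call a window $W$ of depth $t$ that contains $\Delta_j$ *complete* if, at the start of the round, $\|f\|_j\leqslant\Lambda_t$ for every unmeasured $f\in\mathcal F(\Delta(W))$. By (6), this inequality then holds for every clean member of that family, measured or not. The leaf $\{\Delta_j\}$ is not complete, because every vector is clean for it and $\Delta_j$ is unsettled. Charge the round to the incomplete window $W$ of least depth $t$. The round measures a new vector $g\in\mathcal F(\Delta(W))$ that satisfies, at the start of the round,

$$\|g\|_j>\Lambda_t. \tag{7}$$

We now count the rounds charged to a fixed window $W$. In at most $\chi\gamma|D(W)|$ of them, $g$ is dirty for $W$.

For the others, suppose first that $W$ has a parent $P$, which is complete in each of these rounds. Group the rounds by the color of $\Delta(P)$. Let $g_1,\ldots,g_q$ be the vectors of one group in order of time, where $q\leqslant m^2$. In its own round, $g_l$ uses only arcs of $E(\Delta(P))$. By Lemma 1(b), it is an integer combination of weight at most $\kappa$ of members of $\mathcal F(\Delta(P))$. Let $\phi_l$ list the coefficients of the members that are dirty for $P$. All these families belong to one run, so we may regard the $\phi_l$ as integer vectors on a common set of at most $\gamma|D(P)|$ coordinates.

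We claim that the $2^q$ subset sums of $\phi_1,\ldots,\phi_q$ are distinct. If not, then $\phi_l=\sum_{h<l}\alpha_h\phi_h$ for some $l$ and some $\alpha_h\in\{0,\pm1\}$. Consider the start of the round that measures $g_l$, and let $\Delta_j$ be the factor that starts it. The vector

$$g_l-\sum_{h<l}\alpha_hg_h$$

is a combination of weight at most $q\kappa$ of members of the current family $\mathcal F(\Delta(P))$ that are clean for $P$. Each such member $f$ has $\|f\|_j\leqslant\Lambda_{t-1}$, since $P$ is complete. Each earlier $g_h$ has $\|g_h\|_j\leqslant1$ by (6). Hence

$$\|g_l\|_j\leqslant q+q\kappa\Lambda_{t-1}\leqslant\Lambda_t,$$

which contradicts (7) and proves the claim. The subset sums have integer coordinates of absolute value at most $m^2\kappa$. Therefore

$$q\leqslant\gamma|D(P)|\log(2m^2\kappa+1)=O(\gamma|D(P)|\log^2m).$$

If $W$ is the root, treat all the rounds with clean $g$ as one group and take $\phi_l=g_l$. A repeated subset sum would give $\|g_l\|_j\leqslant q\leqslant\Lambda_0$, again contradicting (7). So $q\leqslant m\log(2m^2+1)$.

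Each window has at most two children, and each child has at most $\chi$ groups. By (5), the number of rounds is $O(\chi\gamma m\log^3m)=O(m\log^8m)$. For large $m$ this is less than $m^2$ on both sides, so the period under analysis is the whole execution. □

By Lemma 6, the algorithm measures $O(m\log^{10}m)$ cycles and cuts, each with $O(\log^4m)$ comparisons. Every reduction moves a bound to a smaller factor or to zero, so there are $O(m^4)$ reductions. The quantities $\|f\|_j$ are optimal values of linear programs of polynomial size with known coefficients. Together with Lemmas 1, 2 and 5, this shows that the work outside the comparisons is polynomial in $m$.

At termination, (4) shows that the output arcs have $s(e)=0$ and all other arcs have $x(e)=0$. Under Assumption 1 the output is therefore the optimal tree. With the reductions of Section 2, we obtain our result.

**Theorem 1.** *Given a connected loopless network with $m\geqslant2$ arcs and real costs, capacities and supplies, the algorithm finds an optimal basis, or determines that there is no optimal solution, with $O(m\log^{14}m)$ comparisons. Each comparison is between integer multiples of the values of two cycles or two cuts of the transformed network, with multipliers of $O(\log^3m)$ bits. Apart from evaluating these comparisons, the algorithm does not access the data and runs in deterministic time polynomial in $m$.*

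The bound is optimal up to its logarithmic factor. Send one unit of flow along a path of $\lfloor m/2\rfloor$ pairs of parallel uncapacitated arcs. Each of the $2^{\lfloor m/2\rfloor}$ spanning trees is the unique optimum for some costs, and a comparison has only three outcomes. Hence $\Omega(m)$ comparisons are needed.

Theorem 1 also applies when the data are long and distributed. Suppose that two parties know $G$ and its uncapacitated arcs, and that every finite datum is the sum of two $L$-bit integers, one held by each party. Each of our comparisons then compares two privately held integers of $\ell=L+O(\log^3m)$ bits. With shared randomness, this takes $O(\log(\ell/\delta))$ bits of communication for error probability $\delta$ [16]. So the parties can find an optimal basis, if one exists, with probability at least $2/3$ by exchanging $O(m\log^{14}m\,\log(mL))$ bits. For large $L$ this is less than the length of a single datum.

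We have not shown that the measured values can be formed with a nearly linear number of additions, or that the cycles and cuts can be selected in nearly linear time. Both would be needed to turn this method into a nearly linear strongly polynomial algorithm.
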